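# Asymptotic normality under contamination: minimax variance in nonlinear regression and general models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least trimmed squares estimator resists gross errors, but an arbitrarily small contamination can destroy its normal limit law. We determine when some consistent estimator keeps a root-$n$ normal law uniformly over total variation neighborhoods of fixed radius, and how small its worst-case variance can be. The data are i.i.d., the model is any Hellinger-separable set of laws, and the parameter lies in a Hilbert space. The center of the normal law may depend on the sampling distribution and on $n$.

The optimal variance is bounded above and below by a two-point Hellinger modulus, taken at slightly different radii, with constants free of the model and the dimension. For a real parameter, we find it exactly at all but countably many radii. In regular parametric models with a compact parameter set, it is approached by Fisher consistent functionals that are also nearly efficient. The general construction has finite-sample bounds that apply to nonlinear, sparse, and nonparametric regression.

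*Keywords:* breakdown point, minimax variance, nonlinear regression, uniform asymptotics
*JEL codes:* C13, C14, C20

## 1 Introduction

A robust estimator is used because the model is expected to hold only approximately, yet its limit law is usually derived at the exact model. Čížek (2004) derived this law for the least trimmed squares (LTS) estimator of Rousseeuw (1984) in nonlinear regression. The asymptotic variance is proportional to $C_\lambda^{-2}$, where $\lambda$ is the retained fraction of the data and $C_\lambda$ depends on the error law. In his Section 4.1, he observes that contamination below the breakdown point can make $C_\lambda$ vanish. Thus the variance can break down while the estimate stays bounded. This raises the question of whether the failure belongs to LTS or to the estimation problem.

Huber (1964) minimized the worst-case variance for location under symmetric contamination. For arbitrary contamination, the results we know concern particular models and estimators. Davies (1998) constructed locally uniformly linearizable location and scale functionals, and Dudley, Sidenko, and Wang (2009) proved smoothness of the $t$-functionals of location and scatter. Salibián-Barrera and Zamar (2004) proved uniform normality of MM-estimators of location; with breakdown point 1/2, their result covers 11% contamination of the normal law. Omelka and Salibián-Barrera (2010) treated linear regression, where the admissible contamination also depends on its leverage. For nonlinear M-estimators, see Fasano et al. (2012). Other notions of stability are studied by Iverson et al. (2026) and Jaffe et al. (2026). For general models, the estimators of Le Cam (1973), Birgé (1983), and Baraud, Birgé, and Sart (2017) come with risk bounds, but not with a limit law under contamination.

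We answer the question for all separable models with i.i.d. data. Up to an arbitrarily small change of radius, uniform normality with bounded variance is possible exactly when the parameter is Hellinger–Lipschitz across pairs of model laws that contamination can confuse. Hence the best variance breakdown point is either zero or equal to the best uniform bias breakdown point. For a real parameter, the minimax variance is given, at all but countably many radii, by a formula involving shortest paths inside the neighborhood.

The main difficulty is that the minimizer of a robust criterion can jump between competing fits, and the jumps must be removed at a cost independent of the dimension. We replace the search for one best subsample by a convex program over mixtures of weighted subsamples. The program is a localized form of Kirszbraun's extension theorem; for other constructive forms, see Bauschke and Wang (2010) and Azagra, Le Gruyer, and Mudarra (2021). Random weights convert its Lipschitz property into a variance bound. Averaging over subsamples, as in subagging (Bühlmann and Yu, 2002), then makes the estimator asymptotically linear. The use of Hellinger geometry and two-point moduli goes back to Beran (1977) and Donoho and Liu (1988, 1991).

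Section 2 states the problem and defines the estimator. Sections 3 and 4 contain the results, and the proofs are collected in the Appendix.

## 2 Contaminated models

Let $z_1,\dots,z_n$ be i.i.d. with law $P$ on a measurable space $\mathcal Z$. A model is a set $\mathcal M$ of laws together with a parameter $\theta:\mathcal M\to\mathbb H$, where $\mathbb H$ is a separable real Hilbert space. The leading example is $z=(x,y)$ with

$$y=h(x,\beta^0)+e,\qquad \theta=\beta^0\in B\subset\mathbb H. \tag{1}$$

We write $Pf=\int f\,dP$, $H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$, and $TV(P,Q)=\sup_A|P(A)-Q(A)|$, so that $H^2/2\le TV\le H$. The neighborhoods are

$$\mathcal U(P_0,\varepsilon)=\{P:TV(P,P_0)<\varepsilon\},\qquad \mathcal P_\varepsilon=\bigcup_{P_0\in\mathcal M}\mathcal U(P_0,\varepsilon).$$

They contain all gross-error contaminations of size below $\varepsilon$, including arbitrary leverage points.

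LTS is not uniformly normal on such neighborhoods. Instability of this kind is familiar (cf. Davies, 1993), and the following example is included for motivation.

**Proposition 2.1** *Let $P_0$ be the law of $(x,\beta^0x+e)$ with $x,e$ independent $N(0,1)$. For every $\lambda\in[1/2,1)$ and $\varepsilon>0$, there are $P\in\mathcal U(P_0,\varepsilon)$ and $t>0$ such that LTS, with ties broken symmetrically, satisfies $P(\hat\beta_n>\beta^0+t)\to1/2$ and $P(\hat\beta_n<\beta^0-t)\to1/2$.*

Proof: Appendix A. □

Call estimators $T_n$ *uniformly normal at level $\varepsilon$ with variance bound $V$* if there are centers $c_n(P)\in\mathbb H$ and numbers $v_n(P,a)\in[0,V]$ such that, for every $P_0\in\mathcal M$, we have $T_n\to\theta(P_0)$ in $P_0$-probability and

$$\sup_{P\in\mathcal U(P_0,\varepsilon)}\ \sup_{\|a\|=1}\Big|\mathsf E_P\varphi\big(\sqrt n\langle a,T_n-c_n(P)\rangle\big)-\mathsf E\varphi\big(\sqrt{v_n(P,a)}\,Z\big)\Big|\to0 \tag{2}$$

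for all bounded Lipschitz $\varphi$, where $Z\sim N(0,1)$. The *minimax variance* $V(\varepsilon)$ is the infimum of the attainable bounds $V$.

The centers are left free because contamination causes bias. Moreover, in infinite-dimensional models a finite information bound need not permit root-$n$ estimation of $\theta(P_0)$ (Ritov and Bickel, 1990). Theorem 4.3 shows that this freedom is not needed in regular parametric models.

Two moduli will describe $V(\varepsilon)$. Let $d_\varepsilon(P,Q)$ be the infimum of the Hellinger lengths of continuous paths from $P$ to $Q$ inside $\mathcal P_\varepsilon$, with $d_\varepsilon=\infty$ if there is no such path. Taking suprema over distinct $P_0,P_1\in\mathcal M$, put

$$\omega(\varepsilon)=\sup_{TV(P_0,P_1)<2\varepsilon}\frac{\|\theta(P_0)-\theta(P_1)\|}{H(P_0,P_1)},\qquad \ell(\varepsilon)=\sup\frac{\|\theta(P_0)-\theta(P_1)\|}{d_\varepsilon(P_0,P_1)}.$$

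Both are nondecreasing in $\varepsilon$. An empty supremum is zero.

### 2.1 Assumptions

The estimator is built from finitely many candidate values and tests between them. Theorem 4.1 will supply these tests, so Assumptions T describe the input of the construction.

**Assumptions T**

We are given $\theta_1,\dots,\theta_N\in\mathbb H$ with diameter $D$, and numbers $L>0$ and $\delta\in(0,1]$. Each pair $\{j,k\}$ is labeled *near* or *far*, and each index is near itself.

**T1** For a near pair, $\|\theta_j-\theta_k\|\le L$, and there are measurable functions $f_{jk}=-f_{kj}$ with $|f_{jk}|\le1$.

**T2** For a far pair, there are measurable sets with $A_{jk}\cup A_{kj}=\mathcal Z$, and numbers $\alpha_{jk},\alpha_{kj}\ge0$ with $\alpha_{jk}+\alpha_{kj}\le1-\delta$.

A law $P$ is *admissible for $j$* if $P(A_{jk})\le\alpha_{jk}$ for all $k$ far from $j$. Its misfit to $j$ is

$$\kappa_j(P)=\max_{k\text{ near }j}\Big\{P(f_{jk}+2f_{jk}^2)+\|\theta_j-\theta_k\|^2/L^2\Big\}\ge0.$$

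In regression, the tests can be based on the loss $\rho(s)=\min(s^2,1)$, which corresponds to LTS with a fixed trimming threshold. The design and error laws then need not be known.

**Assumptions R**

Fix $c_0\in(0,1]$, $K>0$, $R\in(0,\infty]$, $\alpha,r\ge0$, and $\beta_1,\dots,\beta_N\in B$. The law $P_0$ follows model (1) and has the following properties.

**R1** Given $x$, the error $e$ is symmetric, and $\mathsf E[\rho(e-s)-\rho(e)\mid x]\ge c_0\rho(s)$ for all real $s$.

**R2** Let $\beta,\beta'\in B$ and $\Delta=h(x,\beta)-h(x,\beta')$. If $\|\beta-\beta'\|\le R$, then $\|\beta-\beta'\|^2\le K\,\mathsf E\rho(\Delta)$. Otherwise, $P_0(|\Delta|\le2|e|+2)\le\alpha$.

**R3** For some $j$, $\|\beta_j-\beta^0\|\le R$ and $\mathsf E\rho\{h(x,\beta_j)-h(x,\beta^0)\}\le r^2$.

To interpret R1, let $e$ be independent of $x$ with a continuous symmetric unimodal density $f$, and put $\lambda=P_0(|e|\le1)$. The function $\mathsf E\rho(e-s)$ is nondecreasing in $|s|$. Its second derivative at zero is $2C_\lambda$, where $C_\lambda=\lambda-2f(1)$. So R1 holds for some $c_0$ exactly when $C_\lambda>0$ at the uncontaminated law. Assumption R2 is a quantitative identification condition. No moments of $e$ and no derivatives of $h$ are required.

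### 2.2 Definition of the estimator

Consider a subsample $z=(z_1,\dots,z_m)$. We represent weights by their square roots, which lie in $\mathbb B=\{g\in[0,\infty)^m:|g|\le1\}$, where $|\cdot|$ is the Euclidean norm. Put $b_{jk}=\|\theta_j-\theta_k\|^2/(2L^2)$ and

$$G_j=\Big\{g\in\mathbb B:\ \sum_ig_i^2\,(1+f_{jk}+f_{jk}^2)(z_i)\le1-b_{jk}\ \text{ for all }k\text{ near }j\Big\},$$

$$W_j=\Big\{v\in\mathbb B:\ \sum_iv_i^2\,I(z_i\in A_{jk})\le\alpha_{jk}+\delta/4\ \text{ for all }k\text{ far from }j\Big\}.$$

These are the weightings under which $\theta_j$ passes its tests. Both sets are compact, contain zero, and are closed under decreasing any coordinate.

For a unit vector $u\in\mathbb B$, let $J(u)=\{j:\operatorname{dist}(u,W_j)<\delta/8\}$. Consider finitely supported probability measures $\pi$ on the triples $(v,g,j)$ with $j\in J(u)$, $v\in W_j$, and $g\in G_j$. Denote the $\pi$-means of $v,g,\theta_j$ by $\bar v,\bar g,\bar\theta$. With $\Lambda=(64/\delta)^2$, minimize

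$$S_u(\pi)=\Lambda|2u-\bar v|^2+|2u-\bar g|^2-L^{-2}\,\mathsf E_\pi\|\theta_j-\bar\theta\|^2. \tag{3}$$

Let $F(u,z)$ be $\bar\theta$ at a minimizer, or $\theta_1$ if $J(u)$ is empty. The last term of (3) rewards mixing competing fits, and it makes the criterion strongly convex in $\bar\theta$.

**Lemma 2.2** *Let Assumptions T hold, and let $u,u'\in\mathbb B$ be unit vectors.*

*(a) $F$ is uniquely defined, measurable, and symmetric in the pairs $(u_i,z_i)$. If $u_i=0$, it does not depend on $z_i$.*

*(b) If $u,u'\in W_j$ and $|u-u'|\le\delta/16$, then $\|F(u,z)-F(u',z)\|\le65L\delta^{-1}|u-u'|$.*

*(c) If $u\in W_j$, then*

$$\|F(u,z)-\theta_j\|^2\le4L^2\max_{k\text{ near }j}\Big\{\sum_iu_i^2(f_{jk}+f_{jk}^2)(z_i)+b_{jk}\Big\}.$$

Proof: Appendix A. □

Let $\zeta$ be uniform on $[0,1]^m$. The estimator is

$$T_n=\binom nm^{-1}\sum_{i_1<\dots<i_m}\mathsf E_\zeta\,F\big(\zeta/|\zeta|,\ (z_{i_1},\dots,z_{i_m})\big). \tag{4}$$

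Its mean $\vartheta(P)=\mathsf E_PT_n$ depends on $m$ and on the tests, but not otherwise on $n$.

## 3 Asymptotic linearity

From now on, $C$, $C_0$, and $c$ are positive absolute constants. The next theorem linearizes $T_n$ at every admissible law. The number and diameter of the candidates enter only through logarithms, and they do not enter the variance bound.

**Theorem 3.1** *Let Assumptions T hold and let*

$$n\ge m\ge C_0\,\delta^{-2}\log\{2N(1+D/L)/\delta\}. \tag{5}$$

*Let $P$ be admissible for $j$. There is a function $\psi_P:\mathcal Z\to\mathbb H$ with $P\psi_P=0$ such that the following hold for all unit vectors $a$, with $v(P,a)=P\langle a,\psi_P\rangle^2$.*

*(i) We have $v(P,a)\le n\operatorname{var}\langle a,T_n\rangle\le CL^2/\delta^2$ and*

$$\mathsf E\Big\langle a,\ \sqrt n\{T_n-\vartheta(P)\}-\frac1{\sqrt n}\sum_{i=1}^n\psi_P(z_i)\Big\rangle^2\le\frac{CL^2}{\delta^2}\cdot\frac mn.$$

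*(ii) For every 1-Lipschitz function $\varphi$,*

$$\Big|\mathsf E\varphi\big(\sqrt n\langle a,T_n-\vartheta(P)\rangle\big)-\mathsf E\varphi\big(\sqrt{v(P,a)}\,Z\big)\Big|\le\frac{CL}\delta\sqrt{\frac mn}.$$

*(iii) $\mathsf E\|T_n-\theta_j\|^2\le CL^2\{\kappa_j(P)+m^{-1}\log(2N)\}$.*

Proof: Appendix B. □

## 4 Consistency and asymptotic normality

We first supply the tests, both for an arbitrary model and for regression with unknown design and error laws.

**Theorem 4.1** *Let $\varepsilon>0$ and consider either of the following settings.*

*(a) Let $P_1,\dots,P_N\in\mathcal M$, $\theta_j=\theta(P_j)$, $\delta\in(0,1]$, and let $L>0$ satisfy $12\,\omega(\varepsilon+\delta)\le L<\infty$. Let $P_0\in\mathcal M$ satisfy $r:=\min_jH(P_0,P_j)\le\delta/2$.*

*(b) Let $P_0$ satisfy Assumptions R. Put $\theta_j=\beta_j$ and $L=12\sqrt K/c_0$, and suppose $\delta:=1-2(\alpha+r^2+\varepsilon)>0$. If $R=\infty$, one may instead take $\delta=1$ and any $\varepsilon$.*

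*Then there are tests satisfying Assumptions T, not depending on $P_0$, with the following property. Under (5), statements (i) and (ii) of Theorem 3.1 hold for every $P\in\mathcal U(P_0,\varepsilon)$, and*

$$\mathsf E_P\|T_n-\theta(P_0)\|^2\le CL^2\Big\{TV(P,P_0)+r^2+\frac{\log(2N)}m\Big\}. \tag{6}$$

Proof: Appendix C. □

Bound (6) is the usual Le Cam–Birgé entropy bound at sample size $m$. Normality only requires $m/n\to0$, and this convergence may be arbitrarily slow.

The main result shows that the Lipschitz condition in setting (a) is also necessary, and it identifies the optimal constant for a real parameter. Its separability assumption holds for every dominated model on a countably generated $\sigma$-field.

**Theorem 4.2** *Let $\mathcal M$ be separable in the Hellinger distance. For all $\varepsilon>0$ and $\delta\in(0,1]$,*

$$\frac{\omega(\varepsilon)^2}{\pi^2}\ \le\ \frac{\ell(\varepsilon)^2}4\ \le\ V(\varepsilon)\ \le\ \frac{C\,\omega(\varepsilon+\delta)^2}{\delta^2}. \tag{7}$$

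*If $\theta$ is real-valued, then also $V(\varepsilon)\le\ell(\varepsilon+\delta)^2/4$. In that case,*

$$V(\varepsilon)=\sup_{P_0\ne P_1\in\mathcal M}\left\{\frac{\theta(P_0)-\theta(P_1)}{2\,d_\varepsilon(P_0,P_1)}\right\}^2 \tag{8}$$

*whenever $\ell$ is right-continuous at $\varepsilon$, and hence for all but countably many $\varepsilon$.*

Proof: Appendix C. □

For parametric models, the same value can be approached with a classical centering. Call $T$ a *smooth functional* if $T(P)=s(P\xi)$, where $\xi:\mathcal Z\to\mathbb R^q$ is bounded and measurable and $s\in C^1(\mathbb R^q)$. Put

$$\sigma_T^2(P)=\operatorname{var}_P\{\nabla s(P\xi)^\top\xi\}.$$

If $\mathbb P_n$ is the empirical law, the delta method shows that $\sqrt n\{T(\mathbb P_n)-T(P)\}$ approaches $N(0,\sigma_T^2(P))$ in bounded Lipschitz distance, uniformly over all $P$.

**Theorem 4.3** *Let $\beta\mapsto\sqrt{p_\beta}\in L^2(\mu)$ be injective and continuously differentiable on an open subset of $\mathbb R^p$, with nonsingular Fisher information $I(\beta)$. Let $B$ be a compact subset that equals the closure of its interior. Put $\mathcal M=\{P_\beta:\beta\in B\}$ and $\theta(P_\beta)=a^\top\beta$. For all $\varepsilon,\delta,\gamma>0$, there is a smooth functional $T$ such that, for all $\beta\in B$,*

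$$T(P_\beta)=a^\top\beta,\qquad\sigma_T^2(P_\beta)\le a^\top I(\beta)^{-1}a+\gamma,\qquad\sup_{P\in\mathcal P_\varepsilon}\sigma_T^2(P)\le\frac{\ell(\varepsilon+\delta)^2}4+\gamma.$$

Proof: Appendix C. □

### 4.1 Implications

*Breakdown of the variance.* With $\inf\emptyset=\infty$, put

$$\varepsilon^*=\tfrac12\lim_{M\to\infty}\inf\{TV(P_0,P_1):P_0,P_1\in\mathcal M,\ \|\theta(P_0)-\theta(P_1)\|>M\}.$$

This is the threshold up to which some functional has bias bounded uniformly over the model (cf. Donoho and Liu, 1988). Theorem 4.2 gives a dichotomy.

- If $\omega(\varepsilon)=\infty$ for all $\varepsilon>0$, then $V(\varepsilon)=\infty$ for all $\varepsilon>0$.
- Otherwise, $V(\varepsilon)<\infty$ for $\varepsilon<\varepsilon^*$, and $V(\varepsilon)=\infty$ for $\varepsilon>\varepsilon^*$.

Indeed, suppose $\omega(\varepsilon_0)<\infty$. For $\varepsilon<\varepsilon^*$, pairs with $TV<2\varepsilon$ have parameter distance at most some $M$, so $\omega(\varepsilon)\le\max\{\omega(\varepsilon_0),M/(2\varepsilon_0)\}$. For $\varepsilon>\varepsilon^*$, we have $\omega(\varepsilon)=\infty$ because $H\le\sqrt2$.

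*Robustness and efficiency.* Within the LTS family, one constant $\lambda$ governs both properties. Theorem 4.3 shows that, in regular parametric models, there is no intrinsic first-order trade-off between efficiency at the model and worst-case variance. Both optima can be approached by one functional at every radius where $\ell$ is right-continuous.

*Gaussian nonlinear regression.* Take an identified model (1) with a given design law and independent $N(0,1)$ errors, and write $\Delta=h(x,\beta)-h(x,\beta')$. Then

$$H^2=2-2\,\mathsf Ee^{-\Delta^2/8},\qquad TV=\mathsf E\{2\Phi(|\Delta|/2)-1\},$$

so $\omega$ and $\varepsilon^*$ are explicit. For $\varepsilon>1$, the neighborhood contains all laws and the shortest paths are great circles. By (8), the minimax variance for $a^\top\beta$ over all sampling distributions is

$$\sup_{\beta\ne\beta'}\left\{\frac{a^\top(\beta-\beta')}{2\arccos\mathsf Ee^{-\Delta^2/8}}\right\}^2.$$

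*Nonparametric regression.* Let $B\subset L^2(\mu)$ be a totally bounded class of functions bounded by $M\ge1$, and put $h(x,\beta)=\beta(x)$. Assume R1 and an unknown design density between $1/2$ and $2$ with respect to $\mu$. Then R2 holds with $R=\infty$ and $K=8M^2$. If (5) holds and $m/n\to0$, every functional $\int aT_n\,d\mu$ with $\|a\|=1$ is root-$n$ normal about its mean, uniformly over all distributions. Its asymptotic variance is at most $CM^2/c_0^2$. The class need not be convex or Donsker.

*Sparse regression.* Let $h(x,\beta)=x^\top\beta$, where $\beta\in\mathbb R^p$ has at most $s$ nonzero entries and norm at most $M\ge1$. Let $x$ be centered normal with unknown covariance having eigenvalues in $[1/2,2]$, and let $e$ be independent $N(0,1)$. For any $\varepsilon<1/2$, R2 holds with $\alpha<1/2-\varepsilon$ and with $R,K$ depending only on $\varepsilon$. A net with $r=n^{-1/2}$ has $\log N\le Cs\log(2npM)$. If $s\log(2npM)=o(n)$, Theorem 4.1 therefore gives an estimator that is consistent at the model and has all unit contrasts uniformly normal about their means. The variance bound depends only on $\varepsilon$.

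## 5 Conclusion

The explosion of the LTS variance under contamination is avoidable whenever the parameter is Hellinger–Lipschitz across confusable laws. For a real parameter, the smallest worst-case variance is given by (8) at all but countably many radii.

These results describe what is attainable with independent data. Estimator (4) is not equivariant, needs tuning constants, and generally has a cost exponential in the dimension. Dependent data, efficient computation, and the exact constant for vector parameters are not treated.

# Appendix

## A Lemmas on the objective function and on paths

**Proof of Proposition 2.1.** Take $\beta^0=0$ and $0<\eta<\min(\varepsilon,1-\lambda)$. Let $P$ put mass $1-\eta$ on $P_0$ and mass $\eta/2$ on each of the points $(M,\pm2tM)$. The LTS criterion divided by $n$ converges, uniformly on compact sets, to $S(\beta)$, the integral over $(0,\lambda)$ of the quantile function of $(y-\beta x)^2$. Let $s(\lambda)$ be the same integral for the $\chi^2_1$ law. For $M$ large and $|\beta|\le t$,

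$$S(\beta)=(1-\eta)(1+\beta^2)\,s\Big(\frac\lambda{1-\eta}\Big),\qquad S(2t)\le(1-\eta)(1+4t^2)\,s\Big(\frac{\lambda-\eta/2}{1-\eta}\Big).$$

Choose $t$ small and then $M$ large, so that $S(2t)<\min_{|\beta|\le t}S(\beta)$. Then $P(|\hat\beta_n|\le t)\to0$. The law of $\hat\beta_n$ is symmetric because $P$ is invariant under $y\mapsto-y$. □

**Proof of Lemma 2.2.** We begin with two consequences of Assumptions T.

First, let $j,k$ be near, $g\in G_j$, and $g'\in G_k$. Since $(1+f+f^2)(1-f+f^2)\ge1$, with $f=f_{jk}(z_i)$ we have

$$2g_ig_i'\le g_i^2(1+f+f^2)+g_i'^2(1-f+f^2).$$

Summing over $i$ gives

$$\|\theta_j-\theta_k\|^2\le2L^2(1-\langle g,g'\rangle). \tag{9}$$

Second, let $j,k$ be far, $v\in W_j$, and $v'\in W_k$. Since $\sum_i|u_i^2-v_i^2|\le2|u-v|$,

$$1\le\sum_iu_i^2\{I(z_i\in A_{jk})+I(z_i\in A_{kj})\}\le1-\delta/2+2|u-v|+2|u-v'|.$$

Hence any two elements of $J(u)$ are near.

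(a) The criterion depends on $\pi$ only through the mean of $(v,g,\theta_j,\|\theta_j\|^2)$. This mean ranges over a compact convex subset of a finite-dimensional space. The last term of (3) equals $L^{-2}(\|\bar\theta\|^2-\mathsf E_\pi\|\theta_j\|^2)$, so the criterion is a convex quadratic function of the mean. A minimizer $\pi$ therefore exists, and every feasible $\pi'$ satisfies

$$S_u(\pi')-S_u(\pi)\ge\Lambda|\bar v'-\bar v|^2+|\bar g'-\bar g|^2+L^{-2}\|\bar\theta'-\bar\theta\|^2. \tag{10}$$

This gives uniqueness, and symmetry follows. The map $F$ is a semialgebraic function of $u$ and the numbers $f_{jk}(z_i)$ and $I(z_i\in A_{jk})$, so it is measurable.

Suppose $u_i=0$. Setting all coordinates $v_i$ and $g_i$ to zero preserves feasibility and $\bar\theta$, and it increases neither $|u-v|$ nor $S_u$. Thus $J(u)$ and $F$ can be computed from vectors whose $i$th coordinate vanishes. The constraints on such vectors do not involve $z_i$.

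(b) Let $\pi$ be optimal for $u\in W_j$, and let $(v,g,k)$ be one of its atoms. Moving a little mass from this atom to the feasible triple $(u,0,j)$ cannot decrease $S_u$. Differentiating gives

$$2\Lambda\langle2u-\bar v,u-v\rangle\le2\langle2u-\bar g,g\rangle+L^{-2}\big(\|\theta_k-\bar\theta\|^2-\|\theta_j-\bar\theta\|^2\big)\le5.$$

The last step uses $\langle\bar g,g\rangle\ge0$ and $\|\theta_k-\bar\theta\|\le L$, which holds because the elements of $J(u)$ are mutually near. Since $2\langle u,u-v\rangle\ge|u-v|^2$, it follows that

$$|u-v|^2+2\langle u-\bar v,u-v\rangle\le5/\Lambda.$$

Averaging over $\pi$ gives $|u-\bar v|^2\le5/(3\Lambda)$. Completing the square then gives

$$|u-v|\le\sqrt{20/(3\Lambda)}+\sqrt{5/(3\Lambda)}=\sqrt{15/\Lambda}<\delta/16.$$

So $k\in J(u')$, and $\pi$ is feasible for $u'$. In the same way, an optimal $\pi'$ for $u'$ is feasible for $u$. Adding the two inequalities (10) yields

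$$\Lambda|\bar v'-\bar v|^2+|\bar g'-\bar g|^2+L^{-2}\|\bar\theta'-\bar\theta\|^2\le2\big\langle u'-u,\ \Lambda(\bar v'-\bar v)+\bar g'-\bar g\big\rangle.$$

Using $2\langle x,y\rangle\le|x|^2+|y|^2$, we obtain $\|\bar\theta'-\bar\theta\|^2\le L^2(\Lambda+1)|u'-u|^2$, which proves (b).

(c) Applying (9) to two independent draws from a feasible $\pi$ gives $L^{-2}\mathsf E_\pi\|\theta_k-\bar\theta\|^2\le1-|\bar g|^2$. Since $|2u-\bar v|\ge1$,

$$S_u(\pi)\ge\Lambda+|2u-\bar g|^2+|\bar g|^2-1\ge\Lambda+1.$$

For $g\in G_j$, the point mass at $(u,g,j)$ has criterion value at most $\Lambda+1+4(1-\langle u,g\rangle)$. By (10),

$$\|F-\theta_j\|^2\le4L^2(1-\langle u,g\rangle).$$

Let $X$ be the maximum in (c); the term $k=j$ shows that $X\ge0$. As $b_{jk}\le1/2$ for near pairs, the vector $g=(1+2X)^{-1/2}u$ belongs to $G_j$. It satisfies $1-\langle u,g\rangle\le X$. □

**Lemma A.1** *The mixture segment from $P$ to $Q$ has Hellinger length at most $\frac\pi2H(P,Q)$. Consequently, $\omega(\varepsilon)\le\frac\pi2\ell(\varepsilon)$.*

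Proof: Put $p_s=p\cos^2s+q\sin^2s$ for $0\le s\le\pi/2$. By the Cauchy–Schwarz inequality, $\sin s\cos s\,(\sqrt p+\sqrt q)\le\sqrt{p_s}$. Hence $|\partial_s\sqrt{p_s}|\le|\sqrt q-\sqrt p|$, which gives the length bound. If $P,Q\in\mathcal M$ and $TV(P,Q)<2\varepsilon$, the segment lies in $\mathcal P_\varepsilon$. □

In the next lemma, $\mathcal P^0_\varepsilon$ denotes the $\varepsilon$-neighborhood of a set of laws $\mathcal M_0$.

**Lemma A.2** *Let $\mathcal M_0$ be totally bounded, $0<\varepsilon_1<\varepsilon_2$, and $\gamma>0$. Let $\xi$ be a bounded measurable vector function. There is a Markov kernel $\Pi$ mapping $\mathcal P^0_{\varepsilon_1}$ into $\mathcal P^0_{\varepsilon_2}$ with the following properties.*

*(a) $H(\Pi P_0,P_0)\le\gamma$ for $P_0\in\mathcal M_0$, and $|(\Pi P)\xi-P\xi|\le\gamma$ for all $P$.*

*(b) Let $t$ be a bounded real function on $\mathcal P^0_{\varepsilon_2}$ whose increment along any rectifiable path in this set is at most $l$ times the length of the path. Then some smooth functional $T$ satisfies*

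$$|T(P)-t(\Pi P)|\le\gamma,\qquad\sigma_T(P)\le l/2+\gamma\qquad\text{for all }P\in\mathcal P^0_{\varepsilon_1}.$$

Proof: We may assume $\gamma<(\varepsilon_2-\varepsilon_1)/2$. Take a finite $\gamma/3$-net of $\mathcal M_0$, and let $\mu$ be the average of its elements. Their $\mu$-densities are bounded. Choose a finite measurable partition $B_1,\dots,B_q$ on whose cells these densities and $\xi$ have sufficiently small oscillation. Let $\mu_i=\mu(\cdot\mid B_i)$, or a point mass in $B_i$ if $\mu(B_i)=0$, and put $\Pi P=\sum_iP(B_i)\mu_i$. Since $\Pi$ contracts $H$ and $TV$, we obtain (a), and $\Pi$ maps $\mathcal P^0_{\varepsilon_1}$ into $\mathcal P^0_{\varepsilon_1+\gamma}$.

For nonzero $x\in\mathbb R^q$, put $Q_x=\sum_ix_i^2\mu_i/|x|^2$. Then $H(Q_x,Q_y)\le\big|x/|x|-y/|y|\big|$. On the open set

$$O=\{x:|x|>1-2\eta,\ Q_x\in\mathcal P^0_{\varepsilon_2}\},$$

the function $t(Q_x)$ is therefore locally Lipschitz with constant $l/(1-2\eta)$. For small $\eta$ and all $P\in\mathcal P^0_{\varepsilon_1}$, the set $O$ contains the open ball of radius $2\eta$ around $x(P)=(\sqrt{P(B_i)})_{i\le q}$.

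Extend the function by zero outside $O$, and convolve it with a smooth radial probability density supported in a ball of radius $\eta$. The result $\tilde t$ is $C^\infty$ and even in each coordinate. By Whitney's (1943) theorem on even functions, applied coordinatewise, $\tilde t(x)=s(x_1^2,\dots,x_q^2)$ for some $s\in C^\infty(\mathbb R^q)$.

Put $T(P)=s(P(B_1),\dots,P(B_q))$. For $P\in\mathcal P^0_{\varepsilon_1}$, we have $|T(P)-t(\Pi P)|\le l\eta/(1-2\eta)$ and

$$\sigma_T^2(P)\le\sum_iP(B_i)(\partial_is)^2=\tfrac14|\nabla\tilde t(x(P))|^2\le\frac{l^2}{4(1-2\eta)^2}.$$

Taking $\eta$ small proves (b). □

## B Proof of asymptotic linearity

**Proof of Theorem 3.1.** Regard $F=F(\zeta/|\zeta|,z)$ as a function of the independent pairs $(\zeta_i,z_i)$, $i\le m$. Its range has diameter at most $D$. Put $w_i=\zeta_i^2$, so that $\mathsf Ew_i=1/3$. Let $O$ be the set of configurations satisfying

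$$\sum_iw_i>m/4,\qquad\sum_iw_i\{I(z_i\in A_{jk})-\alpha_{jk}-\delta/4\}<0\quad\text{for all }k\text{ far from }j.$$

For fixed $z$, this set is relatively open in $[0,1]^m$, and $\zeta/|\zeta|\in W_j$ on it. By Lemma 2.2(b), $F$ is locally Lipschitz in $\zeta$ on $O$, with constant

$$L_m=130L/(\delta\sqrt m).$$

Let $E_i$ be the event that the configuration lies in $O$ for every value of the $i$th pair. This event depends only on the other pairs. By admissibility, each summand in the second condition has mean at most $-\delta/12$ and absolute value at most 2. Hoeffding's inequality and (5) give

$$\Pr(E_i^c)\le Ne^{-c\delta^2m}\le\frac{L^2}{m^2(L+D)^2}. \tag{11}$$

*Variance of the kernel.* Write $F_a=\langle a,F\rangle$, and let $F_a^{(i)}$ be its value when $\zeta_i$ is set to zero. By Lemma 2.2(a), $F_a^{(i)}$ does not depend on the $i$th pair. The Efron–Stein (1981) inequality therefore gives

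$$\operatorname{var}F_a\le\sum_i\mathsf E(F_a-F_a^{(i)})^2.$$

On $E_i$, the function $F_a$ is absolutely continuous in $\zeta_i$, so $(F_a-F_a^{(i)})^2\le\int_0^1(\partial_iF_a)^2\,d\zeta_i$. Since $\zeta_i$ is uniform, Rademacher's theorem and (11) yield

$$\operatorname{var}F_a\le\mathsf E\big[|\nabla_\zeta F_a|^2I(O)\big]+mD^2\Pr(E_1^c)\le L_m^2+\frac{L^2}m\le\frac{CL^2}{\delta^2m}. \tag{12}$$

*Proof of (i).* Define $\psi_P(z)=m\{\mathsf E(F\mid z_1=z)-\mathsf EF\}$. Let $\tau_k$ be the variance of the canonical component of order $k$ of the symmetric kernel $\mathsf E_\zeta F_a$. Hoeffding's (1948) decomposition gives

$$\sum_{k=1}^m\binom mk\tau_k\le\operatorname{var}F_a.$$

It also splits $\langle a,T_n-\vartheta(P)\rangle$ into orthogonal terms with variances

$$\binom mk^2\binom nk^{-1}\tau_k\le\Big(\frac mn\Big)^k\binom mk\tau_k,\qquad k=1,\dots,m.$$

The first term is $n^{-1}\sum_i\langle a,\psi_P(z_i)\rangle$. The total variance is thus at most $(m/n)\operatorname{var}F_a$, and the terms with $k\ge2$ contribute at most $(m/n)^2\operatorname{var}F_a$. Now (i) follows from (12).

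*Proof of (ii).* Neither $E_1$ nor $F_a^{(1)}$ depends on $z_1$. For every $z$,

$$\mathsf E\big(|F_a-F_a^{(1)}|\ \big|\ z_1=z\big)\le L_m+D\Pr(E_1^c).$$

Hence $|\langle a,\psi_P(z)\rangle|\le CL\sqrt m/\delta$.

For i.i.d. centered variables $X_i$ with variance $v>0$, the Wasserstein distance between the law of $n^{-1/2}\sum_iX_i$ and $N(0,v)$ is at most $\mathsf E|X_1|^3/(v\sqrt n)$ (Goldstein, 2010). This is at most $\|X_1\|_\infty/\sqrt n$, a bound that is trivial when $v=0$. Apply it to $X_i=\langle a,\psi_P(z_i)\rangle$ and add the remainder from (i).

*Proof of (iii).* For $k$ near $j$, put $Y_k=f_{jk}+f_{jk}^2+b_{jk}$. Then $|Y_k|\le5/2$ and $Y_k^2\le8f_{jk}^2+b_{jk}$, so that $P(Y_k+Y_k^2/8)\le\kappa_j(P)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, together with $w_i^2\le w_i$, we get

$$\mathsf E\exp\{w_iY_k(z_i)/8\}\le1+\kappa_j(P)/24.$$

Consequently,

$$\mathsf E\max_{k\text{ near }j}\sum_iw_iY_k(z_i)\le8\log N+m\kappa_j(P)/3.$$

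The maximum is nonnegative because $Y_j=0$. On $O$, Lemma 2.2(c) bounds $\|F-\theta_j\|^2$ by $16L^2/m$ times this maximum. By (11), the complement of $O$ contributes at most $L^2/m^2$ to $\mathsf E\|F-\theta_j\|^2$. Jensen's inequality transfers the bound from $F$ to $T_n$. □

## C Proofs of consistency, normality, and optimality

**Proof of Theorem 4.1.** (a) Call $j,k$ near if $TV(P_j,P_k)<2(\varepsilon+\delta)$. For such pairs, $\|\theta_j-\theta_k\|\le LH(P_j,P_k)/12\le L$. Let $p_j$ denote densities with respect to $\sum_jP_j$.

For a far pair with $j<k$, let $A_{jk}=\{p_j<p_k\}$ and let $A_{kj}$ be its complement. For both orders, put $\alpha_{jk}=P_j(A_{jk})+\varepsilon+\delta/2$. Then

$$\alpha_{jk}+\alpha_{kj}=1-TV(P_j,P_k)+2\varepsilon+\delta\le1-\delta.$$

Choose $j$ with $H(P_0,P_j)=r$. Every $P\in\mathcal U(P_0,\varepsilon)$ is admissible for this $j$.

For near pairs, use $f_{jk}=\phi/32$, where $\phi=(p_k-p_j)/(p_k+p_j)$ and $0/0=0$. This test function appears in Suresh (2021). Put

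$$\chi=\int\frac{(p_k-p_j)^2}{p_k+p_j}\ge H^2(P_j,P_k),\qquad\eta=H(P,P_j).$$

We have $P_j\phi=-\chi/2$, $P_j\phi^2\le\chi$, and $(P\phi^2)^{1/2}\le\sqrt\chi+\eta$. By the Cauchy–Schwarz inequality,

$$|P\phi-P_j\phi|\le\eta(2\sqrt\chi+\eta)\le\chi/8+9\eta^2.$$

It follows that $P(f_{jk}+2f_{jk}^2)\le-\chi/128+\eta^2$. Hence

$$\kappa_j(P)\le\eta^2\le4\,TV(P,P_0)+2r^2.$$

Since $\|\theta_j-\theta(P_0)\|\le Lr$, Theorem 3.1 gives the claims.

(b) Call $j,k$ near if $\|\beta_j-\beta_k\|\le R$. By R2, near pairs satisfy $\|\beta_j-\beta_k\|\le\sqrt K\le L$. Write $h_j=h(x,\beta_j)$ and $h_0=h(x,\beta^0)$, and define

$$f_{jk}=\frac{c_0}{32}\{\rho(y-h_j)-\rho(y-h_k)\},\qquad A_{jk}=\{|y-h_j|\ge|y-h_k|\},\qquad\alpha_{jk}=\alpha+r^2+\varepsilon.$$

Take $j$ from R3. On $A_{jk}$ we have $|h_j-h_k|\le2|e|+2|h_j-h_0|$, and $P_0(|h_j-h_0|>1)\le r^2$. By R2, every $P\in\mathcal U(P_0,\varepsilon)$ is admissible for $j$. If $R=\infty$, there are no far pairs and every law is admissible.

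The function $\rho(s)-s^2$ is concave and $0\le\rho\le1$. Symmetry of $e$ therefore gives $\mathsf E[\rho(e-s)-\rho(e)\mid x]\le\rho(s)$. Put $\chi=\mathsf E\rho(h_j-h_k)$. Since $\rho(s+s')\le2\rho(s)+2\rho(s')$, we have $\mathsf E\rho(h_k-h_0)\ge\chi/2-r^2$. Also $|\rho(s)-\rho(s')|^2\le4\rho(s-s')$. Together with R1, these facts give

$$P_0(f_{jk}+2f_{jk}^2)\le\frac{c_0}{32}\Big(2r^2-\frac{c_0\chi}2\Big)+\frac{8c_0^2\chi}{32^2}\le r^2-\frac{c_0^2\chi}{128}.$$

For near pairs, R2 gives $\|\beta_j-\beta_k\|^2/L^2\le c_0^2\chi/144$. The oscillation of $f_{jk}+2f_{jk}^2$ is below one, so $\kappa_j(P)\le r^2+TV(P,P_0)$. Finally, $\|\beta_j-\beta^0\|\le\sqrt K\,r$, and Theorem 3.1 applies. □

**Proof of Theorem 4.2.** The first inequality in (7) is Lemma A.1.

*Lower bound.* Let $T_n$ be uniformly normal with variance bound $V>0$. Fix a unit vector $a$ and a path in $\mathcal P_\varepsilon$ of finite length $l$ from $P_0\in\mathcal M$ to $P_1\in\mathcal M$. The path is compact, so finitely many of the open balls $\mathcal U(\cdot,\varepsilon)$ cover it. Thus (2) holds uniformly along the path.

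Let $Q_n,Q_n'$ lie on the path with $H(Q_n,Q_n')\le n^{-1/2}$. Suppose that $\sqrt n\langle a,c_n(Q_n')-c_n(Q_n)\rangle\ge\Delta>0$ along a subsequence. Pass to a further subsequence on which both variances in (2) converge. Let $X_n$ be $\sqrt n\langle a,T_n-c_n(Q_n)\rangle$, clipped to $[-M,M]$.

The affinity of the two $n$-fold product laws is at least $(1-\frac1{2n})^n$. For $s>0$, the Cauchy–Schwarz inequality gives

$$\Big(1-\frac1{2n}\Big)^{2n}\le\mathsf E_{Q_n}e^{sX_n}\cdot\mathsf E_{Q_n'}e^{-sX_n}.$$

Let $n\to\infty$, using (2) and the monotonicity of clipping, and then let $M\to\infty$. We obtain $e^{-1}\le\exp(s^2V-s\Delta)$. The choice $s=\Delta/(2V)$ shows that $\Delta\le2\sqrt V$.

Now cut the path into $\lceil l\sqrt n\rceil$ pieces of length at most $n^{-1/2}$. Applying the preceding bound to the piece with the largest increment gives

$$|\langle a,c_n(P_1)-c_n(P_0)\rangle|\le2l\sqrt V+o(1).$$

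Consistency and (2) imply $\langle a,c_n(P_i)\rangle\to\langle a,\theta(P_i)\rangle$ for $i=0,1$. As $a$ and the path were arbitrary, $\ell(\varepsilon)\le2\sqrt V$.

*General upper bound.* Assume $\omega(\varepsilon+\delta)<\infty$, and let $P_1,P_2,\dots$ be dense in $\mathcal M$. Apply Theorem 4.1(a) with any $L>12\,\omega(\varepsilon+\delta)$, with $m=\lfloor\sqrt n\rfloor$, and with the first $N_n$ laws. Let $N_n\to\infty$ so slowly that (5) eventually holds and $m^{-1}\log N_n\to0$. For each $P_0\in\mathcal M$ we have $r\to0$. The estimators are therefore consistent and satisfy (2) with variance bound $CL^2/\delta^2$.

*Upper bound for real $\theta$.* Assume $l=\ell(\varepsilon+\delta)<\infty$. On $\mathcal P_{\varepsilon+\delta}$, define the McShane (1934) extension

$$t(Q)=\inf\{\theta(P_0)+l\,d_{\varepsilon+\delta}(P_0,Q):\ P_0\in\mathcal M,\ d_{\varepsilon+\delta}(P_0,Q)<\infty\}. \tag{13}$$

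By the triangle inequality, $t=\theta$ on $\mathcal M$, and increments of $t$ along paths are at most $l$ times their lengths. Lemma A.1 gives

$$|t(Q)-\theta(P_0)|\le\tfrac\pi2\,l\,H(Q,P_0)\qquad\text{for }Q\in\mathcal U(P_0,\varepsilon+\delta). \tag{14}$$

Apply Lemma A.2 to $\mathcal M_0=\{P_1,\dots,P_N\}$ with radii $\varepsilon+\delta/2$ and $\varepsilon+\delta$. We obtain smooth functionals $T^N$ such that, for all $j\le N$,

$$|T^N(P_j)-\theta(P_j)|\le1/N,\qquad\sigma_{T^N}\le l/2+1/N\ \text{ on }\mathcal U(P_j,\varepsilon+\delta/2).$$

Let $N_n\to\infty$ so slowly that the uniform delta-method error of $T^{N_n}(\mathbb P_n)$ tends to zero. Each ball $\mathcal U(P_0,\varepsilon)$ lies in some $\mathcal U(P_j,\varepsilon+\delta/2)$. Hence (2) holds with $c_n=T^{N_n}$ and $v_n=\min(\sigma^2_{T^{N_n}},l^2/4)$.

It remains to check consistency. By the Cauchy–Schwarz inequality, the derivative of a smooth functional along a mixture segment is at most $2\sigma_T$ times the Hellinger speed. If $j\le N$ and $H(P_0,P_j)<\delta/2$, Lemma A.1 and (14) give

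$$|T^N(P_0)-\theta(P_0)|\le1/N+\pi(l+1)H(P_0,P_j).$$

By density, $T^N(P_0)\to\theta(P_0)$. Thus $V(\varepsilon)\le l^2/4$, and (8) follows on letting $\delta\downarrow0$. □

**Proof of Theorem 4.3.** Compactness, injectivity, and nonsingular information imply that $H(P_\beta,P_{\beta'})/|\beta-\beta'|$ is bounded away from zero on $B$. Hence $l=\ell(\varepsilon+\delta)<\infty$. Short paths from an interior point $\beta$ in the direction $I(\beta)^{-1}a$ show that $a^\top I(\beta)^{-1}a\le l^2/4$. By continuity, this holds throughout $B$. Fix a small $\eta>0$.

*Step 1: a nearly efficient smooth functional.* Fix $\beta\in B$. Truncate the score at $\beta$ and multiply it by a suitable matrix. This gives a bounded function $\xi_\beta$ such that the $C^1$ map $b\mapsto P_b\xi_\beta$ has the identity as derivative at $\beta$, and

$$\operatorname{var}_{P_\beta}(a^\top\xi_\beta)<a^\top I(\beta)^{-1}a+\eta.$$

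Inverting this map locally, we obtain a smooth functional $U_\beta$ and an open neighborhood $O_\beta$ of $\beta$ such that

$$U_\beta(P_b)=a^\top b,\qquad\sigma^2_{U_\beta}(P_b)\le a^\top I(b)^{-1}a+\eta\qquad\text{for }b\in O_\beta.$$

By injectivity and compactness, there are finitely many events whose probability vector under $P_\beta$ lies at positive distance from the corresponding vectors for all $b\in B\setminus O_\beta$. A bump function of this vector is a nonnegative smooth functional. It is positive at $P_\beta$, and it vanishes, together with its influence function, at those $P_b$.

Choose finitely many of these functionals whose sum is positive on $\mathcal M$. Normalize them to functionals $\chi_i$ that sum to one whenever the moments involved are close to those of a model law. Put $U=\sum_i\chi_iU_{\beta_i}$.

At $P_b$, all contributing $U_{\beta_i}$ take the value $a^\top b$, so the terms containing derivatives of the $\chi_i$ cancel. The influence function of $U$ is therefore a convex combination of those of the $U_{\beta_i}$. Hence, for all $b\in B$,

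$$U(P_b)=a^\top b,\qquad\sigma_U^2(P_b)\le a^\top I(b)^{-1}a+\eta\le l^2/4+\eta.$$

*Step 2: joining $U$ to the minimax functional.* Let $\xi$ list the moment functions of $U$ and their pairwise products. Then $U$ is Lipschitz in $P\xi$, and $\sigma_U^2$ is uniformly continuous in $P\xi$.

Apply Lemma A.2 to $\mathcal M$ with radii $\varepsilon$ and $\varepsilon+\delta$ and with an accuracy $\gamma'\le\min(\eta,1/2)$ to be fixed below. Use part (b) for the function (13) and for $H(\cdot,\mathcal M)$, obtaining smooth functionals $T_1$ and $T_2$. On $\mathcal P_\varepsilon$,

$$\sigma_{T_1}\le l/2+\eta,\qquad\sigma_{T_2}\le1,\qquad|T_2-d|\le\gamma',\qquad\text{where }d(P)=H(\Pi P,\mathcal M).$$

Compare $\Pi P$ with a nearest model law, using Lemma A.2(a) and (14). There are $r_0\in(0,\varepsilon)$ and $M>0$, independent of $\gamma'\le r_0/2$, such that $P\in\mathcal P_\varepsilon$ and $d(P)\le r_0$ imply

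$$\sigma_U^2(P)\le l^2/4+2\eta,\qquad|U(P)-T_1(P)|\le M\{d(P)+\gamma'\}.$$

Since $\int_0^1dx/x=\infty$, there are $r_1>0$ and a smooth $\chi:\mathbb R\to[0,1]$ such that $\chi=1$ on $(-\infty,r_1]$, $\chi=0$ on $[r_0/2,\infty)$, and $|x\chi'(x)|\le\eta/(3M)$. Fix $\gamma'<r_1/2$ and set

$$T=T_1+\chi(T_2)\,(U-T_1).$$

On $\mathcal M$ we have $T_2\le2\gamma'<r_1$, so $T$ has the same value and influence function there as $U$. On $\mathcal P_\varepsilon$, the condition $\chi'(T_2)\ne0$ implies $|U-T_1|\le3MT_2$. The product rule therefore gives

$$\sigma_T\le\max\Big\{l/2+\eta,\ \sqrt{l^2/4+2\eta}\Big\}+\eta\qquad\text{on }\mathcal P_\varepsilon.$$

Taking $\eta$ small enough completes the proof. □
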